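\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}
\renewcommand{\proofname}{\textup{\textbf{Proof}}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Homeo}{\operatorname{Homeo}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fX}{\mathfrak{X}}

\title{Most Convex Functions Have\\ Universal Proximal Iterates}
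\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal mapping $T$ of a generic convex function on $\R^n$ is super-regular: its iterates collapse every bounded set to the minimizer $x_T$. This paper asks what the collapse looks like under magnification. For $n\ge2$ and generic $T$, we determine all limits of the rescaled errors $\lambda(T^k-x_T)$ as $k\to\infty$. Consider the changes of coordinates in which $T$ is still a proximal mapping. The limits form the closure of the identity component of this set, if and only if $n\neq4$. In every dimension $n\ge2$, any finitely many distinct nonconstant orbits of $T$ reproduce, after magnification, any prescribed orbits of any convex function that has a minimizer. The same holds for gradient descent on most smooth, strongly convex functions, with any bound greater than one on the condition number.
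\end{abstract}

\section{Introduction}\label{sec:intro}

Planiden and Wang \cite{PW}, following \cite{Wang,RZ}, proved that most proximal mappings $T$ on $\R^n$, in the sense of Baire category, are super-regular. That is, the error $T^k-x_T$ of the proximal point algorithm tends to zero uniformly on bounded sets. Super-regularity treats the error as a mapping, with all starting points at once, so it is natural to ask for the next term of the asymptotics. Which mappings arise as limits of $\lambda(T^k-x_T)$? We call them the \emph{profiles} of $T$.

If a profile $h$ is invertible, then $hTh^{-1}$ is a limit of rescaled copies of $T$, so it is a proximal mapping. Our main result is that for most $T$ and for $n\ge2$, $n\ne4$, there is only one further restriction: $h$ must be deformable to a translation through homeomorphisms with the same property. The remaining profiles are the limits of these. We also determine the profiles for $n=4$, where exotic smooth structures exclude some candidates. It follows that for most convex functions, \emph{every} nonconstant proximal sequence approaches the minimizer from all directions, and that the error from a random starting point has every probability distribution as a limit law.

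The generic results in \cite{PW,PW2,BRT} concern minimizers, fixed points and contraction properties, and do not describe the shape of the error. The closest results on shape that we know are of two kinds. First, there are particular convex functions in the plane whose gradient curves spiral around the minimizer \cite{DLS,BP,DHL}, and a sufficiently smooth, strongly self-contracted curve is a gradient curve of a convex function built for that curve \cite{DL}. Second, B\'egout, Bolte, Mariotti and Silva \cite{BBMS} show that for $C^3$ functions whose Hessian at the minimizer is nondegenerate with simple spectrum, gradient trajectories align with eigenvectors and sets of starting points concentrate along one curve. We show that in the usual classes of convex optimization the generic behaviour is the opposite of alignment, and we describe it exactly.

The proof borrows two ideas. One is to compare the linearizations of a mapping at zero and at infinity, and to alter the resulting Mather invariant by perturbations at separate scales. Bonatti, Crovisier, Vago and Wilkinson \cite{BCVW} do this for diffeomorphisms of the circle and the two-sphere. Our perturbations must be gradients, so we also use the fact that gradient fields generate all vector fields under Lie brackets \cite{BeP,KMP}; see also \cite{AG}. We prove the versions that we need.

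Section \ref{sec:prelim} fixes terminology and lists the known results used. Section \ref{sec:chart} describes all conjugacies between invertible super-regular proximal mappings, and Section \ref{sec:pert} constructs the perturbations. The main theorems are in Section \ref{sec:main}, and Section \ref{sec:conc} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$, $\R^n_*:=\R^n\setminus\{0\}$, $q:=\frac12\|\cdot\|^2$, and $B_s(x)$ is a closed ball. Smooth means $C^\infty$. Composition is written as a product. The separable metrizable space $C(\R^n,\R^n)$ and all its subsets carry the topology of uniform convergence on compact sets. In this topology $\Homeo(\R^n)$ is a topological group.

As in \cite{PW}, $\cP$ is the set of proximal mappings $P_1f=(\Id+\partial f)^{-1}$ of proper, lsc, convex functions. The metric used there induces our topology. For $0\le a<b\le1$, let
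$$\cP_{a,b}:=\{\nabla u:\ u\in C^1(\R^n),\ u-aq\text{ and }bq-u\text{ are convex}\}.$$
We fix $a$ and $b$ for the whole paper, and put
$$\cQ:=\cP_{a,b},\qquad \theta:=\tfrac{a+b}{2},\qquad\delta:=\tfrac{b-a}{2},\qquad L:=\theta\Id.$$
The principal case is $\cP_{0,1}=\cP$. In general, setting $F=q-u$ shows that $\cQ$ is the set of gradient steps $\Id-\nabla F$, where $F$ is $(1-b)$-strongly convex and $\nabla F$ is $(1-a)$-Lipschitz.

\subsection{Definitions}

\begin{df}
We write $\cH$ for the set of $T\in\cQ$ that are homeomorphisms of $\R^n$ and have exactly one fixed point $x_T$, and $\cH_0:=\{T\in\cH:x_T=0\}$.
\end{df}

\begin{df}
A \emph{profile} of $T\in\cH$ is a limit in $C(\R^n,\R^n)$ of a sequence $\lambda_j(T^{k_j}-x_T)$ with $\lambda_j>0$ and $k_j\to\infty$. The set of profiles is $\Lambda(T)$. We also put $E_k(T):=\theta^{-k}(T^k-x_T)$.
\end{df}

\begin{df}
The set of \emph{admissible coordinates} for $T\in\cH$ is
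$$\cC(T):=\{h\in\Homeo(\R^n):\ h(x_T)=0,\ hTh^{-1}\in\cQ\}.$$
The path component of $\Id-x_T$ in $\cC(T)$ is denoted $\cC_0(T)$.
\end{df}

The orbits of $L$ in $\R^n_*$ form a closed manifold $M\cong\mathbb S^{n-1}\times\mathbb S^1$. Smooth vector fields on $M$ correspond to the Lie algebra $\fX$ of smooth fields on $\R^n_*$ with $X(\theta x)=\theta X(x)$. Setting $X(0)=0$ makes such a field Lipschitz on $\R^n$, and its flow $e^{tX}$ commutes with $L$.

\begin{df}
Let $\cZ$ be the group of homeomorphisms of $\R^n$ that commute with $L$, and $\cZ_0$ the path component of $\Id$ in $\cZ$. Let $\cD$ be the closure in $\cZ$ of the group generated by $\{e^{X}:X\in\fX\}$.
\end{df}

Note that $\lambda\Id\in\cD$ for all $\lambda>0$.

\begin{df}
An open ball $B\subset\R^n_*$ is \emph{small} if the closures of the balls $\theta^jB$, $j\in\mathbb Z$, are pairwise disjoint. If $\phi$ is a homeomorphism compactly supported in $B$, then $\phi^\sharp\in\cZ$ equals $L^j\phi L^{-j}$ on each $\theta^jB$ and $\Id$ elsewhere. If $V$ is a smooth field compactly supported in $B$, then $V^\sharp:=\sum_jL^jVL^{-j}\in\fX$.
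\end{df}

\subsection{Facts}

\begin{fact}[{\cite{Moreau}; \cite[Corollary 3.5, Theorem 4.2]{PW}}]\label{f:prox}
The set $\cP$ equals $\cP_{0,1}$, is closed in $C(\R^n,\R^n)$, and is completely metrizable. For $T\in\cP$, both $T$ and $\Id-T$ are firmly nonexpansive. If $T\in\cP$ has exactly one fixed point, then $T$ is super-regular.
\end{fact}

Since $\cQ=a\Id+(b-a)\cP$, the set $\cQ\subset\cP$ is also closed and is a Baire space, and each $T\in\cP_{a,b}$ satisfies
\begin{equation}\label{eq:ab}
\langle Tx-Ty,x-y\rangle\ge a\|x-y\|^2,\qquad\|Tx-Ty\|\le b\|x-y\|.
\end{equation}

\begin{fact}[{Product formulas; see \cite[Chapter 4]{AMR}}]\label{f:trotter}
Let $X,Y\in\fX$ and $[X,Y]:=Y'X-X'Y$. As $N\to\infty$, with $s=N^{-1/2}$,
\begin{gather*}
(\Id+X/N)^N\to e^X,\qquad(e^{X/N}e^{Y/N})^N\to e^{X+Y},\\
(e^{-sY}e^{-sX}e^{sY}e^{sX})^N\to e^{[X,Y]}.
\end{gather*}
\end{fact}

The remaining facts are used only to compare $\cD$ with $\cZ_0$.

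\begin{fact}[\cite{EK}]\label{f:EK}
For a closed manifold $M$, the group $\Homeo_0(M)$ of homeomorphisms isotopic to the identity is open in $\Homeo(M)$. Given an open cover of $M$, it is generated by homeomorphisms compactly supported in members of the cover.
\end{fact}

\begin{fact}[{Munkres \cite{Munkres} for $n\le3$; Connell and Bing for $n\ge5$, see \cite[Lemma 2]{Muller}}]\label{f:approx}
If $n\ne4$, every compactly supported homeomorphism of $\R^n$ is a limit of diffeomorphisms of $\R^n$.
\end{fact}

\begin{fact}[\cite{DF}]\label{f:exotic}
Some open subset of $\R^4$ is homeomorphic but not diffeomorphic to $\R^4$.
\end{fact}

\begin{fact}[{Brown and Stallings, see \cite{Milnor}}]\label{f:BS}
If each compact subset of a smooth manifold lies in an open subset diffeomorphic to $\R^n$, then the manifold is diffeomorphic to $\R^n$.
\end{fact}

\section{The Space of Admissible Coordinates}\label{sec:chart}

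This section shows that $\cH$ is generic and that $\cC(T)$ is homeomorphic to $\cH_0\times\cZ$. Call a mapping \emph{strict} if it lies in $\cP_{a',b'}$ for some $a<a'<b'<b$.

\begin{lem}\label{l:H}
The set $\cH$ is generic in $\cQ$ and contains all strict mappings. The map $T\mapsto x_T$ is continuous on $\cH$, and $\cH_0$ is path connected.
\end{lem}
\begin{proof}
For $m\in\mathbb N$, let $U_m$ consist of the $T\in\cQ$ such that
\begin{itemize}
\item[i)] $Tx\ne Ty$ and $x-Tx\neq y-Ty$ whenever $x,y\in B_m(0)$ and $\|x-y\|\ge1/m$;
\item[ii)] for some $r>0$, we have $mr<\langle Tx,x\rangle<r^2$ whenever $\|x\|=r$.
\end{itemize}
By compactness $U_m$ is open, and by \eqref{eq:ab} it contains the strict mappings. These are dense, since $(1-s)T+sL$ is strict for $T\in\cQ$ and $0<s\le1$. Let $T\in\bigcap_mU_m$. By i), $T$ and $\Id-T$ are injective. By Brouwer's theorem, a continuous field pointing outward on a sphere has a zero inside. So by ii), $\Id-T$ and every $T-y$ have zeros. Invariance of domain now gives $T\in\cH$. The segments just used join each $T\in\cH_0$ to $L$ within $\cH_0$.

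Finally, for $T\in\cH$ we have $\langle x-Tx,x-x_T\rangle\ge\|x-Tx\|^2>0$ on the boundary of $B_\epsilon(x_T)$. Hence every mapping close to $T$ has a fixed point in that ball.
\end{proof}

\begin{lem}\label{l:puncture}
If $h_j,h\in\Homeo(\R^n)$ and $h_j\to h$ uniformly on compact subsets of $\R^n_*$, then $h_j\to h$.
\end{lem}
\begin{proof}
The compact set $h_j(B_\epsilon(0))$ lies in the convex hull of its boundary $h_j(\partial B_\epsilon(0))$. It is therefore close to $h(0)$ for small $\epsilon$ and all large $j$.
\end{proof}

Topological characterizations of dilations are classical \cite{HK}. We need a conjugacy to $L$ that depends continuously on $T$, and convexity provides an explicit one. Let $T=P_1f\in\cH$, with $f(x_T)=0$. Since $\partial f=T^{-1}-\Id$, the function $f$ is finite and $C^1$, with unique minimizer $x_T$. Put
$$\mu:=\theta^{-1}-1,\qquad K:=\{f\le\mu/2\},\qquad A:=\{x:1\le\|x\|\le\theta^{-1}\}.$$
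Then $K$ is a convex body. For a unit vector $\omega$, let $\gamma(\omega)$ be the point of $\partial K$ on the ray from $x_T$ in direction $\omega$. Define $p_T$ on $A$ by
\begin{equation}\label{eq:p}
p_T(r\omega):=\gamma(\omega)+\frac{r-1}{\mu}\nabla f(\gamma(\omega)).
\end{equation}
As $Tp_T(\omega/\theta)=p_T(\omega)$, we may extend it by $p_T(L^jx):=T^jp_T(x)$ for $j\in\mathbb Z$, $x\in A$, and $p_T(0):=x_T$. We call $p_T$ the \emph{standard chart} of $T$. Note that $p_L=\Id$.

\begin{prop}\label{p:chart}
For $T\in\cH$, the chart $p_T$ is a homeomorphism of $\R^n$ with $p_TL=Tp_T$. It depends continuously on $T$.
\end{prop}
\begin{proof}
By projection onto $K$, each $x\notin K$ has a unique expression $x=z+t\nabla f(z)$ with $z\in\partial K$ and $t>0$. Let $w=Tx$. Then $w-z=t\nabla f(z)-\nabla f(w)$, so convexity gives
$$\|w-z\|^2=t\langle\nabla f(z),w-z\rangle-\langle\nabla f(w),w-z\rangle\le(t-1)(f(w)-f(z)).$$
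Also $w=z$ exactly when $t=1$. Hence $Tx\in K$ if and only if $t\le1$. This shows that $p_T$ maps $\{1<\|x\|\le\theta^{-1}\}$ bijectively onto $T^{-1}K\setminus K$.

We have $TK\subset K$. By super-regularity, every forward orbit enters $K$, and $\bigcap_{k\ge0}T^kK=\{x_T\}$. So every two-sided orbit other than $\{x_T\}$ visits $T^{-1}K\setminus K$ exactly once, and $p_T$ is a bijection of $\R^n$. It is continuous on each $L^jA$, and at $0$ by super-regularity. By invariance of domain it is a homeomorphism.

Let $T_j\to T$ in $\cH$. Then $T_j^{-1}\to T^{-1}$ and $x_{T_j}\to x_T$, so $\nabla f_j\to\nabla f$ and $f_j\to f$ uniformly on compact sets. Since $f$ increases strictly along rays from $x_T$, we get $\gamma_j\to\gamma$ uniformly. Thus $p_{T_j}\to p_T$ uniformly on each $L^iA$, and Lemma \ref{l:puncture} applies.
\end{proof}

\begin{cor}\label{c:product}
For $T\in\cH$, the formula
$$\Phi_T(S,g):=p_S\,g\,p_T^{-1}$$
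defines a homeomorphism $\Phi_T:\cH_0\times\cZ\to\cC(T)$, and $\cC_0(T)=\Phi_T(\cH_0\times\cZ_0)$.
\end{cor}
\begin{proof}
The inverse sends $h$ to $(S,p_S^{-1}hp_T)$, where $S=hTh^{-1}$. For $S=T(\cdot+x_T)-x_T$ we have $p_S=p_T-x_T$, so $\Phi_T(S,\Id)=\Id-x_T$. Now use the path connectedness of $\cH_0$.
\end{proof}

The next proposition rests on known topology. In particular, the failure of smooth approximation in dimension four is known \cite{DS}; we derive the form of it that we need.

\begin{prop}\label{p:four}
We have $\cD\subset\cZ_0$, with equality if and only if $n\ne4$.
\end{prop}
\begin{proof}
The natural homomorphism $\cZ\to\Homeo(M)$ is continuous, and its kernel consists of the powers of $L$, which lie in $\cZ_0$. Isotopies of $M$ starting at the identity lift to paths in $\cZ$. Hence $\cZ_0$ is the preimage of $\Homeo_0(M)$. By Fact \ref{f:EK} it is an open, and therefore closed, subgroup. So $\cD\subset\cZ_0$.

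Let $n\ne4$. By Fact \ref{f:EK}, it suffices to show that $\phi^\sharp\in\cD$ when $\phi$ is compactly supported in a small ball $B$. Choose a smooth field $V$, compactly supported in $B$, whose flow $c_t$ shrinks a ball containing $\supp\phi$ to a point as $t\to\infty$. By Fact \ref{f:approx}, choose diffeomorphisms $\psi_j\to\phi$. For large $j$, $\psi_jc_t\psi_j^{-1}$ is the flow of a smooth field compactly supported in $B$. Letting $j\to\infty$ gives $(\phi c_t\phi^{-1})^\sharp\in\cD$, and so $(\phi c_t\phi^{-1}c_t^{-1})^\sharp\in\cD$. The support of $c_t\phi^{-1}c_t^{-1}$ shrinks to a point, so these mappings tend to $\phi^\sharp$.

Let $n=4$. By Fact \ref{f:exotic}, a small ball $B$ contains an open set $R$ homeomorphic but not diffeomorphic to $\R^4$. By Fact \ref{f:BS}, some compact $C\subset R$ lies in no open subset of $R$ diffeomorphic to $\R^4$. Take an open ball $B'$ with closure in $R$. Since $R$ is homeomorphic to $\R^4$, some homeomorphism $\phi$ compactly supported in $R$ satisfies $C\subset\phi(B')$. Conjugating $\phi$ by homotheties about the centre of $B$ shows that $\phi^\sharp\in\cZ_0$. If $\phi^\sharp$ were in $\cD$, some finite product $g$ of flows would satisfy $C\subset g(B')\subset R$. But $g$ is a diffeomorphism of $\R^4_*$, so this contradicts the choice of $C$.
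\end{proof}

\section{Perturbations Near the Fixed Point}\label{sec:pert}

Our perturbations are taken from the class
$$\cN:=\{L+\nabla\varphi:\ \varphi\in C_c^\infty(\R^n_*),\ \sup\|\nabla^2\varphi\|<\delta\}.$$
Its members are strict, so $\cN\subset\cH_0$. They are diffeomorphisms, and they equal $L$ near $0$ and near infinity.

\begin{lem}\label{l:dense}
The set $\cN$ is dense in $\{S\in\cQ:S0=0\}$.
\end{lem}
\begin{proof}
Write $S=L+\nabla\psi$, so that $\delta q\pm\psi$ are convex. Multiply $\psi$ by a constant slightly less than one, mollify, and subtract an affine function. After this arbitrarily small change, $\psi$ is smooth, $\psi(0)=0$, $\nabla\psi(0)=0$, and $\|\nabla^2\psi\|\le\delta'<\delta$.

Take $\chi\in C_c^\infty(\R)$ with values in $[0,1]$ and $\chi=1$ on $[-1,1]$. For $R\ge1$, let $\chi_R(x):=\chi(R^{-1}\log\|x\|)$. Then $\|x\|\|\nabla\chi_R(x)\|$ and $\|x\|^2\|\nabla^2\chi_R(x)\|$ are $O(1/R)$ uniformly in $x$. As $|\psi(x)|\le\delta\|x\|^2$ and $\|\nabla\psi(x)\|\le\delta\|x\|$, we get $\|\nabla^2(\chi_R\psi)\|\le\delta'+O(1/R)$. So $L+\nabla(\chi_R\psi)\in\cN$ for large $R$. This mapping equals $L+\nabla\psi$ for $e^{-R}\le\|x\|\le e^R$, and differs from it by at most $2\delta e^{-R}$ for $\|x\|\le e^{-R}$.
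\end{proof}

For $G\in\cN$, define the linearizations at zero and at infinity, and their composite:
$$\kappa_G:=\lim_{k\to\infty}L^{-k}G^k,\qquad\iota_G:=\lim_{k\to\infty}G^kL^{-k},\qquad W_G:=\kappa_G\iota_G.$$
Nonzero orbits of $G$ tend geometrically to $0$ in forward time and to infinity in backward time. Hence both sequences, and their inverses, are eventually constant on each compact subset of $\R^n_*$. So $\kappa_G$ and $\iota_G$ are diffeomorphisms of $\R^n_*$ with
$$\kappa_GG=L\kappa_G,\qquad\iota_GL=G\iota_G.$$
By these relations they are continuous at $0$, so they are homeomorphisms of $\R^n$, and $W_G\in\cZ$. The mapping $W_G$ plays the role of the Mather invariant in \cite{BCVW}.

The standard chart of $G$ may have corners, but it is compatible with both linearizations.

\begin{lem}\label{l:compat}
If $G\in\cN$, then $\kappa_Gp_G\in\cD$ and $\iota_G^{-1}p_G\in\cD$.
\end{lem}
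\begin{proof}
For $s\in[0,1]$, let $G_s:=(1-s)L+sG=P_1f_s\in\cN$. Let $g_s$ denote either the family $\kappa_{G_s}p_{G_s}$ or the family $\iota_{G_s}^{-1}p_{G_s}$. Then $g_s\in\cZ$ and $g_0=\Id$.

The limits defining the linearizations stabilize uniformly in $s$, so $\kappa_{G_s}(x)$ and $\iota_{G_s}^{-1}(x)$ are smooth on $[0,1]\times\R^n_*$. Since $\nabla f_s=G_s^{-1}-\Id$, the function $f_s(x)$ is jointly smooth. So is $\gamma_s(\omega)$, by the implicit function theorem. Hence $g_s(x)$ is smooth on $[0,1]\times A$, up to the boundary.

Its derivative in $x$ is invertible there. Indeed, by \eqref{eq:p} it is enough to consider $(z,t)\mapsto z+t\nabla f_s(z)$ on $\partial K_s\times[0,1]$. A vector $(v,\tau)$ in the kernel of its derivative satisfies
$$v+t\nabla^2f_s(z)v+\tau\nabla f_s(z)=0,\qquad v\perp\nabla f_s(z).$$
Taking the inner product with $v$ gives $v=0$, and then $\tau=0$.

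Thus $X_s:=(\partial_sg_s)\circ g_s^{-1}$ is continuous on $[0,1]\times\R^n_*$ and satisfies $X_s(\theta x)=\theta X_s(x)$. It is smooth off the smooth hypersurfaces $g_s(\theta^j\mathbb S^{n-1})$, and its derivative is bounded uniformly in $s$, by compactness and scaling. So $X_s$ is uniformly Lipschitz, and $g_s$ is its flow. Since $M$ is compact, for each $\epsilon>0$ there are fields $Y_s\in\fX$, piecewise constant in $s$, with $\|Y_s(x)-X_s(x)\|\le\epsilon\|x\|$. The time-one map of $Y_s$ lies in $\cD$. By Gronwall's inequality it tends to $g_1$ as $\epsilon\to0$.
\end{proof}

We now insert a small copy of one mapping at the fixed point of another. For $G=L+\nabla\varphi$ and $S=L+\nabla\psi$ in $\cN$, let
$$G*_mS:=L+\nabla\big(\varphi+\theta^{2m}\psi(\theta^{-m}\,\cdot)\big).$$
For large $m$ the two summands have disjoint supports, so $G*_mS\in\cN$.

\begin{lem}\label{l:stack}
Let $G,S\in\cN$ and $G_m:=G*_mS$. As $m\to\infty$,
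$$G_m\to G,\qquad E_m(G_m)\to\iota_S\kappa_G,\qquad\kappa_{G_m}\to W_S\kappa_G.$$
\end{lem}
\begin{proof}
The first limit is clear. Let $C\subset\R^n_*$ be compact. Choose $\eta>0$ with $G=L$ on $B_\eta(0)$, and $k$ with $G^k(C)\subset B_\eta(0)$. For large $m$, the inserted summand is supported away from $C\cup G(C)\cup\dots\cup G^k(C)$, so $G_m^k=G^k=L^k\kappa_G$ on $C$. The ball $B_\eta(0)$ is invariant under $G_m$, and there $G_m=L^mSL^{-m}$. Hence, for large $m$ and all $j\ge0$,
$$L^{-m}G_m^{m+j}=S^j\,S^{m-k}L^{-(m-k)}\,\kappa_G=S^j\iota_S\kappa_G\quad\text{on }C.$$
The case $j=0$ says that $E_m(G_m)=\iota_S\kappa_G$ on $C$. Applying $L^{-j}$ and letting $j\to\infty$ gives $\kappa_{G_m}=W_S\kappa_G$ on $C$. Lemma \ref{l:puncture} finishes the proof.
\end{proof}

\begin{lem}\label{l:lie}
Let $\cW$ be the closure in $\cZ$ of the set of finite products of mappings $W_G$, $G\in\cN$. Then $\cD\subset\cW$.
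\end{lem}
\begin{proof}
The set $\cW$ is a closed semigroup containing $W_L=\Id$. By Fact \ref{f:trotter},
$$\mathfrak g:=\{X\in\fX:e^{tX}\in\cW\text{ for all }t\in\R\}$$
is a Lie subalgebra of $\fX$. We must show that $\mathfrak g=\fX$.

Let $B$ be a small ball and $\varphi\in C_c^\infty(B)$. For small $\epsilon$ of either sign, $F:=\Id+\epsilon\nabla\varphi$ is a diffeomorphism supported in $B$, and $G:=LF\in\cN$. An orbit of $G$ visits $B$ at most once, so $\iota_G=\Id$ and $\kappa_G=F$ on $B$. Both equal $\Id$ off $\bigcup_j\theta^jB$. Hence
$$W_G=F^\sharp=\Id+\epsilon(\nabla\varphi)^\sharp,$$
and Fact \ref{f:trotter} gives $(\nabla\varphi)^\sharp\in\mathfrak g$.

The operation $\sharp$ preserves brackets of fields supported in $B$. For $\varphi,\psi\in C_c^\infty(B)$,
$$2(\nabla^2\psi)\nabla\varphi=[\nabla\varphi,\nabla\psi]+\nabla\langle\nabla\varphi,\nabla\psi\rangle,$$
so $((\nabla^2\psi)\nabla\varphi)^\sharp\in\mathfrak g$. This remains true for every smooth $\psi$, since $\psi$ can be cut off outside a neighbourhood of $\supp\varphi$. With $e_i$ the $i$th coordinate vector,
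$$\nabla^2(x_i^2/2)\,\nabla(x_i\varphi)-\nabla^2(x_i^3/6)\,\nabla\varphi=\big(\partial_i(x_i\varphi)-x_i\partial_i\varphi\big)e_i=\varphi e_i.$$
So $V^\sharp\in\mathfrak g$ for every smooth field $V$ compactly supported in $B$. A partition of unity on $M$ gives $\mathfrak g=\fX$.
\end{proof}

\section{Main Results}\label{sec:main}

We first find the limits that can be reached when the mapping is allowed to vary, and then use Baire category to hold the mapping fixed. Let $\cR$ be the set of pairs $(T,h)\in\cH\times C(\R^n,\R^n)$ for which there are $T_j\to T$ in $\cH$ and $k_j\to\infty$ with $E_{k_j}(T_j)\to h$. By a diagonal argument, $\cR$ is closed in $\cH\times C(\R^n,\R^n)$.

\begin{prop}\label{p:reach}
If $T\in\cH$, $S\in\cH_0$ and $g\in\cD$, then $(T,\Phi_T(S,g))\in\cR$.
\end{prop}
\begin{proof}
Let
$$\Sigma:=\{g\in\cZ:\ (G,\iota_S\,g\,\kappa_G)\in\cR\text{ for all }G,S\in\cN\}.$$
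This set is closed, and it contains $\Id$ by Lemma \ref{l:stack}. Let $g\in\Sigma$ and $G,S,F\in\cN$. For large $m$ we have $(G*_mF,\ \iota_S\,g\,\kappa_{G*_mF})\in\cR$. By Lemma \ref{l:stack}, these pairs converge to $(G,\iota_S\,gW_F\,\kappa_G)$. Thus $gW_F\in\Sigma$. It follows that $\Sigma\supset\cW$, and so $\Sigma\supset\cD$ by Lemma \ref{l:lie}.

For $G,S\in\cN$ and $g\in\cD$,
$$p_S\,g\,p_G^{-1}=\iota_S\big[(\iota_S^{-1}p_S)\,g\,(\kappa_Gp_G)^{-1}\big]\kappa_G,$$
and the bracketed mapping lies in $\cD$ by Lemma \ref{l:compat}. This proves the proposition for $T,S\in\cN$. Lemma \ref{l:dense}, Proposition \ref{p:chart} and the closedness of $\cR$ extend it to $T,S\in\cH_0$. Conjugating by a translation extends it to all $T\in\cH$.
\end{proof}

The next lemma is a standard semicontinuity argument, in the manner of Fort \cite{Fort}.

\begin{lem}\label{l:baire}
There is a set $\cG\subset\cH$, generic in $\cQ$, such that whenever $T\in\cG$ and $(T,h)\in\cR$, a subsequence of $(E_k(T))$ converges to $h$.
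\end{lem}
\begin{proof}
For $V$ in a countable base of $C(\R^n,\R^n)$ and $N\in\mathbb N$, let
$$O_{V,N}:=\{T\in\cH:E_k(T)\in V\text{ for some }k\ge N\}.$$
This set is open in $\cH$, by Lemma \ref{l:H}. Its boundary in $\cH$ is nowhere dense in $\cH$, and hence in $\cQ$. Removing all these boundaries from $\cH$ leaves a generic set $\cG$. If $T\in\cG$, $(T,h)\in\cR$ and $h\in V$, then for every $N$ the mapping $T$ lies in the closure of $O_{V,N}$, and so in $O_{V,N}$ itself.
\end{proof}

All the results below hold on this one generic set $\cG$.

\begin{thm}\label{t:main}
Let $n\ge2$ and $T\in\cG$. The profiles of $T$ that are homeomorphisms are exactly the mappings
$$p_S\,g\,p_T^{-1},\qquad S\in\cH_0,\ g\in\cD,$$
and $\Lambda(T)$ is the closure of this family in $C(\R^n,\R^n)$. Every profile is the limit of a subsequence of the single sequence $\theta^{-k}(T^k-x_T)$.
\end{thm}
\begin{proof}
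Let $\mathcal F:=\Phi_T(\cH_0\times\cD)$. By Proposition \ref{p:reach} and Lemma \ref{l:baire}, each element of $\overline{\mathcal F}$ is a subsequential limit of $(E_k(T))$.

To prove that $\Lambda(T)\subset\overline{\mathcal F}$, we show that $\lambda(T^k-x_T)\in\Phi_T(\cH_0\times\cD)$ for all $T\in\cH$, $\lambda>0$ and $k\ge0$. We may assume $x_T=0$. With $S:=\lambda T(\cdot/\lambda)\in\cH_0$,
$$\lambda T^k=p_S\,(gL^k)\,p_T^{-1},\qquad\text{where }g:=p_S^{-1}(\lambda p_T).$$
It remains to see that $g\in\cD$. Since $g$ depends continuously on $T$, Lemma \ref{l:dense} lets us assume $T\in\cN$. Then $S\in\cN$ and $\kappa_S=\lambda\kappa_T(\cdot/\lambda)$. Hence $g=(\kappa_Sp_S)^{-1}(\lambda\Id)(\kappa_Tp_T)$, which lies in $\cD$ by Lemma \ref{l:compat}.

Finally, $\cC(T)$ is closed in $\Homeo(\R^n)$ because $\cQ$ is closed, and $\mathcal F$ is closed in $\cC(T)$ by Corollary \ref{c:product}. So $\overline{\mathcal F}\cap\Homeo(\R^n)=\mathcal F$.
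\end{proof}

Outside dimension four, the answer can be stated without charts or flows.

\begin{thm}\label{t:four}
Let $T\in\cG$.
\begin{itemize}
\item[a)] If $n\ne4$, then $\Lambda(T)=\overline{\cC_0(T)}$ and $\Lambda(T)\cap\Homeo(\R^n)=\cC_0(T)$.
\item[b)] If $n=4$, then $\Lambda(T)\subset\overline{\cC_0(T)}$, but some element of $\cC_0(T)$ is not a profile.
\end{itemize}
\end{thm}
\begin{proof}
Combine Theorem \ref{t:main}, Corollary \ref{c:product} and Proposition \ref{p:four}.
\end{proof}

\begin{rem}
Membership in $\cC_0(T)$ is more than a condition on orientation. Identify $\R^2$ with $\mathbb C$. For $g\in\cZ$, the change of argument of $g(t)$ as $t$ runs from $1$ to $\theta$ is a multiple of $2\pi$ and is continuous in $g$, so it vanishes on $\cZ_0$. It equals $2\pi$ for the spiral $g(z)=z\exp(2\pi i\log|z|/\log\theta)$. Thus $gp_T^{-1}$ is an orientation-preserving conjugacy from $T$ to $L$ that is not a profile.
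\end{rem}

On finitely many orbits, the topological restrictions disappear. Call $x_1,\dots,x_m$ \emph{independent} if none equals $x_T$ and $x_i\ne T^lx_j$ for all $i\neq j$ and $l\ge0$. The next theorem has no exceptional starting points beyond this necessary condition.

\begin{thm}\label{t:orbits}
Let $n\ge2$ and $T\in\cG$, and let $x_1,\dots,x_m$ be independent. For every $S\in\cQ$ with $S0=0$ and all $y_1,\dots,y_m\in\R^n$, there are $k_j\to\infty$ such that
$$\theta^{-k_j}\big(T^{k_j+l}x_i-x_T\big)\to S^ly_i\qquad\text{for all }1\le i\le m\text{ and }l\ge0.$$
\end{thm}
\begin{proof}
Let $\Omega\subset(\R^n_*)^m$ be the set of tuples whose entries lie on distinct orbits of $L$. Its complement is a locally finite union of closed submanifolds of codimension $n\ge2$. So $\Omega$ is open, dense and connected. Flows supported in small balls move the entries independently, so the orbits of $\cD$ in $\Omega$ are open. Hence $\cD$ acts transitively on $\Omega$. By independence, $(p_T^{-1}x_i)_i\in\Omega$.

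Suppose first that $S\in\cH_0$ and $(p_S^{-1}y_i)_i\in\Omega$. Then there is $g\in\cD$ such that $h:=p_Sgp_T^{-1}$ sends each $x_i$ to $y_i$. It also sends $T^lx_i$ to $S^ly_i$. Theorem \ref{t:main} gives $E_{k_j}(T)\to h$, and we evaluate at $T^lx_i$.

Such data $(S,y_1,\dots,y_m)$ are dense among all data, by Lemma \ref{l:dense}. A diagonal argument completes the proof.
\end{proof}

\begin{cor}
Let $T\in\cG$ and $x\ne x_T$, and write $e_k(x):=T^kx-x_T$.
\begin{itemize}
\item[a)] Every unit vector is a cluster point of $e_k(x)/\|e_k(x)\|$.
\item[b)] The set of cluster points of $\|e_{k+1}(x)\|/\|e_k(x)\|$ is $[a,b]$.
\item[c)] If $x,x'$ are independent, then $\|e_k(x)\|/\|e_k(x')\|$ has lower limit $0$ and upper limit $\infty$.
\end{itemize}
\end{cor}
\begin{proof}
Apply Theorem \ref{t:orbits}. For a), let $y_1$ be the unit vector. For b), take $y_1\neq0$ and $S=c\Id$ with $c\in[a,b]$, and recall \eqref{eq:ab}. For c), take exactly one of $y_1,y_2$ equal to $0$.
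\end{proof}

Our last result concerns a random starting point, for instance a Gaussian one.

\begin{thm}
Let $b=1$, as is the case for $\cQ=\cP$. Let $T\in\cG$, and let $\xi$ be a random vector in $\R^n$ whose law has no atoms. Then every Borel probability measure on $\R^n$ is the weak limit of the laws of $\theta^{-k}(T^k\xi-x_T)$ along a subsequence.
\end{thm}
\begin{proof}
The subsequential limits form a weakly closed set. By Theorem \ref{t:main}, it contains the law of $h(\xi)$ for each profile $h$. So it suffices to approximate a finitely supported probability measure $\sigma$ by such laws. Below, the implied constants depend only on $\sigma$.

Choose $r>0$ so that the spheres of radii $\theta^jr$ are null for the law of $p_T^{-1}\xi$. Almost surely $p_T^{-1}\xi=\theta^J\zeta$, with $J\in\mathbb Z$ and $\zeta\in U:=\{r<\|x\|<r/\theta\}$. The law of $\zeta$ has no atoms. Given $\epsilon\in(0,1)$, choose $N$ with $\mathbb P(|J|>N)<\epsilon$. The Besicovitch covering theorem gives finitely many disjoint closed balls $C_i\subset U$ with
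$$\mathbb P(\zeta\in C_i)<\epsilon,\qquad\sum_i\mathbb P(\zeta\in C_i)>1-\epsilon.$$
Assign points $y_i\in\supp\sigma$ to the balls so that $\sum_i\mathbb P(\zeta\in C_i)\delta_{y_i}$ is within $O(\epsilon)$ of $\sigma$ in total variation.

Take $c\in(a,1)$ with $|c^j-1|<\epsilon$ for $|j|\le N$, and let $S:=c\Id\in\cH_0$. By the transitivity in the proof of Theorem \ref{t:orbits}, there is $g_1\in\cD$ such that $p_Sg_1$ sends the centre of each $C_i$ to within $\epsilon/2$ of $y_i$. Precomposing with flows that shrink each $C_i$ toward its centre, we obtain $g\in\cD$ with $\|p_Sg-y_i\|<\epsilon$ on $C_i$. The profile $h:=p_Sgp_T^{-1}$ satisfies $h(\xi)=c^Jp_Sg(\zeta)$. So $\|h(\xi)-y_i\|=O(\epsilon)$ when $\zeta\in C_i$ and $|J|\le N$. These events have total probability at least $1-2\epsilon$, and therefore the law of $h(\xi)$ tends to $\sigma$ as $\epsilon\to0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

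For most convex functions, the magnified error of the proximal point algorithm takes every shape allowed by conjugacy and isotopy, with a further smoothability restriction in dimension four. Since $b-a$ may be arbitrarily small, this behaviour does not come from poor conditioning. Three questions remain open here.
\begin{itemize}
\item[1)] What are the profiles of the subgradient flow of a generic convex function? Our perturbations use the discreteness of time.
\item[2)] Is the set of mappings for which Theorem \ref{t:main} fails $\sigma$-porous in the metric of \cite{PW}?
\item[3)] What replaces Theorem \ref{t:main} in an infinite-dimensional Hilbert space, where the orbit space $M$ is not compact?
\end{itemize}

\end{document}
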